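# Differentiable Lyapunov-Krasovskii functionals for time-delay reset systems: an obstruction, and an exact criterion for a linear class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baños and Davó gave a Lyapunov-Krasovskii theorem for time-delay reset systems in which the functional is continuously differentiable and the reset map may depend on the past. We study when such a functional exists, imposing the flow inequality along all solutions of the base system and the jump inequality on the whole reset set. For nonlinear, time-varying systems whose reset set has the origin in its closure, none exists if a continuous function of delayed samples can reset a zero state to a nonzero value from arbitrarily small samples. We then consider linear time-invariant systems in which some states are reset to a linear functional of the past, at the zeros of an output that is not itself reset. Here a time-invariant functional exists if and only if the reset kernel is absolutely continuous and exponential stability is robust to missed resets and triggering noise. In an example that averages the past over a window of half-width $\epsilon>0$, differentiable functionals certify every gain in $[0,1)$, whereas quadratic ones stop at $(1+o(1))\epsilon$.

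## 1. Introduction

Reset control goes back to the Clegg integrator [1], and much of its stability theory rests on quadratic Lyapunov functions [2]. With time-delays these become Lyapunov-Krasovskii functionals, which lead to delay-independent [3] and delay-dependent [4] matrix inequalities. Baños and Davó [5, Prop. 3.1] formulated a general theorem behind such tests. It admits a nonlinear, time-varying base system and a reset map depending on the whole history, and it uses a continuously differentiable functional. Sufficient conditions are also available for hybrid systems with memory [6] and for delayed impulses [7]. Zhang and Braverman [7, Remark 1] note that delays in the impulses prevent them from deriving a jump inequality $V^+\le cV$. Their jump condition contains a supremum over the past instead.

Less is known about necessity. For finite-dimensional hybrid systems, smooth Lyapunov functions that decrease strictly at jumps characterize robust stability [8]. Converse theorems exist for uncertain retarded equations [9]. Briat, Ferrante and Prieur [10] recently obtained them for linear impulsive systems on Banach spaces, with time-triggered jumps and Lipschitz functionals. These results do not decide whether the functional of [5] exists. That functional must be differentiable in the supremum norm, the resets are state-triggered, and a reset can leave the state unchanged, so that strict decrease is impossible.

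This work establishes two limits of the method. First, differentiability excludes resets that read delayed samples, such as $x^+=A_Rx(t)+Ex(t-\tau)$ with any $E\ne0$ and $\tau>0$. This holds for every base system, provided the reset set has the origin in its closure. Second, for linear systems whose triggering output is not reset, we characterize exactly when a time-invariant functional exists. To our knowledge, the second result is new even for resets to zero.

Several tools are classical. Lemma 3.1 adapts the variational proof that $C[0,1]$ has no Fréchet differentiable bump function (see [11]). The converse starts from a supremum over perturbed solutions, as in [8], and smooths it by an infinite convolution in the manner of [13]. The frequency argument in Section 4 is a version of the $H_\beta$ condition of [2].

Section 2 fixes the setting, Section 3 proves the two main results, and Section 4 applies them to resets to zero and to resets to a delayed average. Section 5 concludes.

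*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $s_+=\max(s,0)$. $\mathcal{PC}$ is the space of bounded functions $[-h,0]\to\mathbb R^n$ with finitely many discontinuities, with the supremum norm $\|\cdot\|$. As usual, $x_t(\theta)=x(t+\theta)$. The function obtained from $\psi$ by replacing $\psi(0)$ with $c$ is $\psi^{[c]}$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R^+$ that vanish at zero.

## 2. Preliminaries

The systems of [5] have the form
$$\dot x(t)=f(t,x_t)\ \text{ between resets},\qquad x(t^+)=I(t,x_t)\ \text{ at resets},\tag{1}$$
where a reset requires $x(t)\in\mathcal M\subset\mathbb R^n$. We assume that $f(t,0)=I(t,0)=0$, that $f(t,\cdot)$ is Lipschitz on bounded sets uniformly in $t$, and that the *base system* $\dot x=f(t,x_t)$ has a solution from every initial condition.

Let $\Omega=\{\psi\in\mathcal{PC}:\|\psi\|<\gamma\}$. A functional $V:\mathbb R^+\times\Omega\to\mathbb R^+$ is a *certificate* if
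$$u(|\psi(0)|)\le V(t,\psi)\le v(\|\psi\|),\tag{2}$$
$$V(t_2,x_{t_2})-V(t_1,x_{t_1})\le-\int_{t_1}^{t_2}w(|x(t)|)\,dt\quad\text{along base solutions},\tag{3}$$
$$V(t,\psi^{[I(t,\psi)]})\le V(t,\psi)\quad\text{if }\psi(0)\in\mathcal M,\tag{4}$$
whenever the histories involved lie in $\Omega$. Here $u,v\in\mathcal K$, and $w$ is continuous, nondecreasing and positive on $(0,\infty)$. The certificate is *smooth* if each $V(t,\cdot)$ is continuously Fréchet differentiable.

These are the asymptotic stability conditions of [5, Prop. 3.1], in the form in which both applications in [5] verify them. The proposition itself writes the inequalities along solutions of (1), with the flow inequality outside $\mathcal M$. Under time regularization, however, every short base arc is a solution arc, so (3) is needed on all of them. Section 4.2 shows that the obstruction also occurs when only actual solutions are considered.

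The linear systems studied below are
$$\dot x(t)=Ax(t)+A_dx(t-h),\qquad x(t^+)=A_Rx(t)+\ell(x_t),\qquad\mathcal M=\{x:Cx=0\}.\tag{5}$$
Here $A_R=\operatorname{diag}(I,0)$ and $C$ is a row vector with $CA_R=C\neq0$. Further, $\ell(\psi)=\int d\mu\,\psi$, where $\mu$ is a finite matrix-valued Borel measure on $[-h,0)$ with $A_R\mu=0$. Thus the last states are overwritten by a functional of the past, and the output $Cx$ does not jump. We write $S_t$ for the solution operator of the base system and put $\alpha=|A|+|A_d|$.

Take $\phi\in\mathcal{PC}$, a locally finite set $\mathbb T\subset[0,\infty)$ of reset instants, and errors $e_\sigma\in\ker A_R$ for $\sigma\in\mathbb T$. The corresponding *trajectory* equals $\phi$ on $[-h,0)$ and stores the post-reset value at each reset instant. With $F(t)=Ax(t)+A_dx(t-h)$, it satisfies $x(t)=\phi(0)+\int_0^tF$ before the first reset, and afterwards
$$x(t)=A_R\Big(\phi(0)+\int_0^\sigma F\Big)+\ell(x_\sigma)+e_\sigma+\int_\sigma^tF,\qquad\sigma=\max(\mathbb T\cap[0,t]).\tag{6}$$
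For fixed $\mathbb T$ it is linear in $(\phi,e)$.

A *$d$-trajectory* has no errors and satisfies $|Cx(\sigma)|\le d$ for all $\sigma\in\mathbb T$. So resets may be missed, or triggered by noise of size $d$ (compare [14]). System (5) is *robustly exponentially stable* if there are $M\ge1$ and $\lambda>0$ such that
$$\|x_t\|\le M\big(e^{-\lambda t}\|\phi\|+d\big),\qquad t\ge0,\tag{7}$$
for every $d\ge0$ and every $d$-trajectory.

## 3. Main Results

The first lemma says that prescribed values can be placed on a slightly shifted null set while a differentiable functional stays small.

**Lemma 3.1**: Let $W\ge0$ be Fréchet differentiable on $\Omega$, with $W(0)=0$. Let $K\subset[-h,0)$ be a nonempty compact Lebesgue-null set, let $\chi\in\Omega$ be continuous, and let $0<2\epsilon<\operatorname{dist}(0,K)$. Then there are $s\in(0,\epsilon]$ and a continuous $\psi$ such that $\|\psi\|\le\|\chi\|$, $W(\psi)\le\epsilon$, and
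$$\psi(\theta+s)=\chi(\theta)\ \text{ for }\theta\in K,\qquad\psi(\theta)=0\ \text{ if }\operatorname{dist}(\theta,K)\ge2\epsilon.$$

**Proof**: Assume $\chi\ne0$. The continuous $\psi$ with $\|\psi\|\le\|\chi\|$ that vanish where required form a complete metric space $X$. Put
$$g(\psi)=\min_{s\in[\epsilon/2,\epsilon]}\max_{\theta\in K}|\psi(\theta+s)-\chi(\theta)|,\qquad H=W+\delta g,\qquad\delta=\epsilon/\|\chi\|.$$
Since $H$ is continuous and nonnegative, Ekeland's principle [12] gives $\psi\in X$ with
$$H(\psi)\le H(0)\le\epsilon,\qquad H(\psi')\ge H(\psi)-\tfrac\delta4\|\psi'-\psi\|\quad\text{for all }\psi'\in X.\tag{8}$$
It suffices to show that $g_0=g(\psi)$ is zero. Suppose $g_0>0$.

Choose $\tau\in(0,1)$ so small that the first-order remainder of $W$ at $\psi$ is at most $\delta\|\xi\|/16$ for increments $\|\xi\|\le2\tau g_0$. On continuous functions, $DW(\psi)$ is represented by a finite measure $\nu$. Fubini's theorem gives $|\nu|(K+s)=0$ for almost every $s$. Take such an $s\in[\epsilon/2,\epsilon]$ so close to a minimizer that
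$$\max_{\theta\in K}|\psi(\theta+s)-\chi(\theta)|<(1+\tau/8)g_0.$$

Let $\tilde\chi(\theta)=\chi(\max\{\theta-s,-h\})$. Choose a continuous $b:[-h,0]\to[0,1]$ equal to one on $K+s$. Its support can be taken so close to $K+s$ that it has $|\nu|$-measure at most $\delta/16$, and that $\operatorname{dist}(\cdot,K)<2\epsilon$ and $|\tilde\chi-\psi|\le2g_0$ on it.

Put $\xi=\tau b(\tilde\chi-\psi)$. Then $\|\xi\|\le2\tau g_0$, and $\psi+\xi\in X$ by pointwise convexity. Moreover,
$$W(\psi+\xi)-W(\psi)\le\tfrac14\delta\tau g_0,\qquad g(\psi+\xi)\le(1-\tau)(1+\tau/8)g_0\le g_0-\tfrac78\tau g_0.$$
So $H$ drops by at least $\frac58\delta\tau g_0$, whereas (8) allows at most $\frac12\delta\tau g_0$. $\Box$

**Proposition 3.1**: In (1), let $0\in\overline{\mathcal M}$ and
$$I(t,\psi)=J\Big(t,\psi(0),\int d\mu\,\psi\Big),$$
where $J$ is continuous and $\mu$ is a finite matrix-valued Borel measure on $[-h,0)$. Let $\mu_s$ be the singular part of $\mu$, and let $Y=\{\int d\mu_s\,\chi:\chi\text{ continuous}\}$. If a smooth certificate exists, then for each $t\ge0$,
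$$J(t,0,y)=0\quad\text{for all sufficiently small }y\in Y.$$

**Proof**: Assume $Y\ne\{0\}$. For a compact null set $K$, the vectors $\int_Kd\mu\,\chi$ belong to $Y$, as one sees by approximating $\mathbf 1_K$ with continuous functions. By inner regularity, $K\subset[-h,0)$ can be chosen to carry so much of $|\mu_s|$ that some of these vectors are close to a basis of $Y$. They then fill $Y$. It is therefore enough to prove $J(t_0,0,\int_Kd\mu\,\chi)=0$ for each $t_0$ and all small continuous $\chi\neq0$.

The functional $W=V(t_0,\cdot)$ is $L$-Lipschitz on some ball about zero, and $f$ is $\Lambda$-Lipschitz there. Take $r=\|\chi\|$ smaller than the radius of that ball, and so small that $|I(t,\psi)|<\gamma$ for $t\in[t_0,t_0+1]$ and $\|\psi\|\le r$. For small $\epsilon$, take $s$ and $\psi$ from Lemma 3.1, and $z\in\mathcal M$ with $|z|\le\epsilon$. Note that $\psi(0)=0$.

For $|c|\le(1+\Lambda r)\epsilon$, let $x^c$ be the base solution from $(t_0,\psi^{[c]})$, and put $t_1=t_0+s$. If $(1+2\Lambda r)\epsilon<r$, its history stays in the ball of radius $r$ up to $t_1$, and $|x^c(t_1)-c|\le\Lambda r\epsilon$. The map $c\mapsto z+c-x^c(t_1)$ is continuous by Gronwall's inequality, and it sends the ball of admissible $c$ into itself. Brouwer's theorem gives a solution $x=x^c$ with $x(t_1)=z\in\mathcal M$. Conditions (2)–(4) now yield
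$$u(|I(t_1,x_{t_1})|)\le V(t_0,\psi^{[c]})\le\epsilon+L(1+\Lambda r)\epsilon.\tag{9}$$
As $\epsilon\to0$, the histories $x_{t_1}$ converge boundedly to $\mathbf 1_K\chi$ at every point of $[-h,0)$. Hence $I(t_1,x_{t_1})\to J(t_0,0,\int_Kd\mu\,\chi)$, and (9) shows that this limit is zero. $\Box$

For a reset $J(t,x(t),x(t-\tau_1),\dots,x(t-\tau_j))$ with distinct positive delays, $Y$ is the whole space of delayed samples. Hence small samples can never move a zero state.

The proof only uses that a small value of $V$ remains small after a short flow and one reset. The conclusion therefore persists if (3) and (4) are relaxed to
$$V(t_2,x_{t_2})\le e^{c(t_2-t_1)}V(t_1,x_{t_1}),\qquad V^+\le cV,$$
for any constant $c$. In particular, for impulses such as $x^+=A_Rx(t)+Ex(t-\tau)$ with $E\neq0$, the jump inequality discussed in [7, Remark 1] cannot be obtained by a better choice of smooth functional.

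We turn to (5). When $d\mu=k(\theta)d\theta$ with $k\in L^1$, extend $k$ by zero and define the seminorm
$$p(\psi)=|\psi(0)|+\sup_{-h\le s\le0}\Big|\int_s^0\psi\Big|+\sup_{s\ge0}\Big|\int_{-h}^0k(\theta-s)\psi(\theta)\,d\theta\Big|.$$
It satisfies $p(\psi)\le c_p\|\psi\|$, where $c_p=1+h+\|k\|_{L^1}$. Fix $\omega_0>0$ with
$$3\alpha/\omega_0+\int|k(\theta)|e^{\omega_0\theta}d\theta\le\tfrac12.\tag{10}$$

**Lemma 3.2**: Let $\mu$ be absolutely continuous.

(i) The unit ball of $\mathcal{PC}$ is totally bounded for $p$, and its Lipschitz elements are $p$-dense in it. Each map $t\mapsto S_t\phi$ is $p$-continuous.

(ii) For each $T$ there is $G_T\ge1$ such that every trajectory with $|e_\sigma|\le E$ satisfies
$$p(x_t)\le G_T(p(\phi)+E),\qquad\|x_t\|\le G_T(\|\phi\|+E),\qquad0\le t\le T.$$

**Proof**: (i) For $\|\psi\|\le1$, the two functions of $s$ in the definition of $p$ are bounded and equicontinuous, because translation is continuous in $L^1$. The second vanishes for $s\ge h$. The Arzelà–Ascoli theorem gives total boundedness. For every $N$,
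$$\Big|\int_{-h}^0k(\theta-s)\psi(\theta)\,d\theta\Big|\le N\|\psi\|_{L^1}+\|\psi\|\int_{|k|>N}|k|.\tag{11}$$
Thus a bounded sequence that converges in $L^1$ and at $\theta=0$ converges for $p$. The other two assertions follow.

(ii) By (6),
$$|x(t)|\le|\phi(0)|+3\sup_{0\le s\le t}\Big|\int_0^sF\Big|+\sup_{0\le s\le t}|\ell(x_s)|+E.\tag{12}$$
Separating the values of $x$ at negative times gives
$$\Big|\int_0^sF\Big|\le2\alpha p(\phi)+\alpha\int_0^s|x|,\qquad|\ell(x_s)|\le p(\phi)+\int_0^s|k(\tau-s)||x(\tau)|\,d\tau.$$
By (10), the number $m=\sup_{[0,T]}e^{-\omega_0t}|x(t)|$ satisfies $m\le(2+6\alpha)p(\phi)+E+m/2$. The same separation gives $p(x_t)\le p(\phi)+c_p\sup_{[0,t]}|x|$. Both bounds follow. $\Box$

**Proposition 3.2**: For system (5), the following are equivalent.

(a) A time-invariant smooth certificate exists.

(b) The measure $\mu$ is absolutely continuous, and the system is robustly exponentially stable.

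(c) There is a time-invariant certificate on all of $\mathcal{PC}$, with quadratic $u,v,w$, whose Fréchet derivative is uniformly continuous on bounded sets. It is positively homogeneous of degree two and satisfies $V(S_t\phi)\le e^{-2\lambda_0t}V(\phi)$ for some $\lambda_0>0$.

**Proof**: Clearly (c) implies (a).

*((a) implies (b))* Proposition 3.1 with $J(t,c,y)=A_Rc+y$ gives $Y=\{0\}$, so $\mu_s=0$. Choose $r>0$ with $3r<\gamma$ such that $V$ is $L$-Lipschitz on the closed ball of radius $3r$. Each noisy reset may increase $V$ slightly, and there is no bound on their number. We therefore compare a trajectory with a path that has few resets.

*Step 1: forced arcs.* Suppose $\dot y=Ay+A_dy(t-h)+q$ on $[t_1,t_2]$, with $\|y_t\|\le2r$ and $|q|\le\bar q$. On a subinterval of small length $\tau$, $y$ differs by at most $\bar q\tau e^{|A|\tau}$ from the base solution with the same initial history. Applying (3) on each subinterval, summing and letting $\tau\to0$ gives
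$$V(y_{t_2})-V(y_{t_1})\le-\int_{t_1}^{t_2}w(|y|)+L\bar q\,(t_2-t_1).\tag{13}$$

*Step 2: discarding resets.* Fix $T$ and $\epsilon\in(0,r]$, and write $m(x)=\max\{\|\phi\|,\sup_{[0,T]}|x|\}$. We claim that there is $d_0>0$ such that every $d_0$-trajectory with $m(x)\le r$ has a companion $y$ satisfying
$$|y(t)-x(t)|\le\epsilon,\qquad u(|y(t)|)+\int_0^tw(|y|)\le v(\|\phi\|)+\epsilon,\qquad0\le t\le T.\tag{14}$$

Keep only the first reset in each cell $[j\eta,(j+1)\eta)$. Define $y$ from $\phi$ by (6), using the retained instants and the values $\ell(y_\sigma)$, but keeping the function $F$ that belongs to $x$. Then $A_Ry=A_Rx$, so $Cy=Cx$. Before the first reset, $y=x$. Afterwards, the last retained instant $\sigma'$ and the last original instant $\sigma$ lie in the same cell, and
$$y(t)-x(t)=(I-A_R)\int_{\sigma'}^\sigma F+\ell(x_{\sigma'}-x_\sigma)+\ell(y_{\sigma'}-x_{\sigma'}).$$
The first two terms together have norm at most
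$$\rho(\eta)=\alpha r\eta+r\sup_{0\le s\le\eta}\|k(\cdot+s)-k\|_{L^1(\mathbb R)},$$
which tends to zero with $\eta$. By (10), $|y-x|\le\beta:=2e^{\omega_0T}\rho(\eta)$ on $[0,T]$. Choose $\eta$ so that $\beta\le\epsilon$ and $L\alpha\beta T\le\epsilon/2$. Between retained instants, (13) applies with $\bar q=\alpha\beta$.

At a retained instant, let $\psi$ be the pre-reset history of $y$. Subtracting $c=C^\top C\psi(0)/|C|^2$ from $\psi(0)$ moves it into $\mathcal M$. Since $A_Rc=c$, the post-reset value moves by the same vector. If $d_0\le r|C|$, condition (4) therefore shows that the reset increases $V$ by at most $2Ld_0/|C|$. There are at most $T/\eta+1$ retained instants in $[0,T]$, so a small enough $d_0$ gives (14).

*Step 3: contraction.* Choose $r_1\in(0,r)$ with $v(r_1)<u(r/2)/2$. There is $\kappa>0$ such that every error-free trajectory bounded by $r$ up to time $t$ satisfies
$$t\ge3h,\quad\int_{t-3h}^t|x|\le\kappa\quad\Longrightarrow\quad\|x_t\|\le r_1/2.\tag{15}$$
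Indeed, restart at a point of $[t-2h,t-h]$ where $|x|\le\kappa/h$. By (11) and (12),
$$\|x_t\|\le(1/h+3\alpha+N)\kappa+r\int_{|k|>N}|k|,$$
and it suffices to choose first $N$ and then $\kappa$.

Put $b=\kappa/(9h)$, and take $T=3hj$ with the integer $j$ so large that $r(v(r)+1)/w(b)\le bT$. Take $\epsilon<\min\{1,b,r/2,u(r/2)/2\}$, and take $d_0$ from Step 2. Consider a $d_0$-trajectory with $m(x)=r$.

If $\|\phi\|<r_1$, then $|y|$ exceeds $r/2$ somewhere on $[0,T]$, contrary to (14). So $\|\phi\|\ge r_1$. Also $|x|\le2b+r\,w(|y|)/w(b)$ pointwise, so (14) gives $\int_0^T|x|\le3bT=j\kappa$. By (15), $\|x_t\|\le\|\phi\|/2$ for some $t\in[3h,T]$.

By scaling, this contraction holds for every $d$-trajectory with $\|\phi\|\ge rd/d_0$. For the remaining ones, $\|x_T\|\le G_Trd/d_0$. Restarting repeatedly gives times $t_i$, with gaps in $[3h,T]$, such that
$$\|x_{t_i}\|\le\max\{2^{-i}\|\phi\|,\ G_Trd/d_0\}.$$
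Lemma 3.2(ii) fills the gaps and proves (7).

*((b) implies (c))* We first build a Lipschitz functional that tolerates errors in both the reset condition and the reset value. That tolerance allows it to be smoothed without losing the non-strict inequality (4).

*Step 4: reset errors.* After changing $M$ and $\lambda$, estimate (7) also holds for trajectories with $|Cx(\sigma)|\le d$ and $|e_\sigma|\le d$. To see this, choose $T$ with $Me^{-\lambda T}\le1/2$. The error-free trajectory with the same $\phi$ and the instants $\mathbb T\cap[0,T]$ stays within $G_Td$ of $x$ up to $T$. It is therefore a $(1+|C|G_T)d$-trajectory. Hence $\|x_T\|\le\|\phi\|/2+\text{const}\cdot d$, and iteration with Lemma 3.2(ii) gives the claim.

*Step 5: a Lipschitz functional.* Fix $d=1/(4c_pM)$ and $\Gamma(s)=\min\{1,(2-s/d)_+\}$. Define
$$W(\phi)=\sup\ e^t\,\big(p(x_t)-1\big)_+\ \Gamma\Big(\max_{\sigma\in\mathbb T}|Cx(\sigma)|\Big).$$
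The supremum is over $t\ge0$, finite sets $\mathbb T\subset[0,t]$ and errors $|e_\sigma|\le d$. The trajectory starts from $\phi$, and an empty maximum is zero.

A term can be nonzero only if Step 4 applies with $2d$. In that case $p(x_t)\le c_pMe^{-\lambda t}\|\phi\|+1/2$. Together with the term $t=0$, $\mathbb T=\varnothing$, this gives
$$W(\phi)=0\ \text{ if }\|\phi\|\le2d,\qquad W\ge p-1.\tag{16}$$
The same estimate can be started at time $h$, where $\|x_h\|\le G_h(p(\phi)+d)$. So on a $p$-bounded set only a bounded range of $t$ contributes. By linearity and Lemma 3.2(ii), $W$ is finite and $p$-Lipschitz on such sets. Let $L$ now denote its constant on $\{p\le6\}$.

Prefixing a base arc to a trajectory gives
$$W(S_\tau\phi)\le e^{-\tau}W(\phi).\tag{17}$$
Adding a reset at time zero, unless one is already present, gives
$$W\big(\phi^{[A_R\phi(0)+\ell(\phi)+e]}\big)\le W(\phi)\quad\text{if }|C\phi(0)|\le d,\ e\in\ker A_R,\ |e|\le d.\tag{18}$$

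*Step 6: smoothing.* Take Lipschitz functions $g_1,g_2,\dots$ that are $p$-dense in the unit ball, and independent random variables $\zeta_j$ uniform on $[-1,1]$. Let $0<\delta\le d/(c_p(1+|C|))$, and choose $\delta_j>0$ with $\sum\delta_j(1+\operatorname{Lip}g_j)\le\delta$. Set
$$\xi=\sum_j\delta_j\zeta_jg_j,\qquad U(\phi)=\mathbb E\,W(\phi+\xi).$$
The numbers $\|\xi\|$, $p(\xi)$ and $|C\xi(0)|$ are at most $d\le1/4$. By (16), $U=0$ on $\{\|\phi\|\le d\}$, and $U\ge p-2$.

Suppose $C\phi(0)=0$. Apply (18) to $\phi+\xi$ with $e=(I-A_R)\xi(0)-\ell(\xi)$, which satisfies $|e|\le p(\xi)$. Taking expectations gives
$$U\big(\phi^{[A_R\phi(0)+\ell(\phi)]}\big)\le U(\phi).\tag{19}$$

For $p(\phi)<5$, $\|g\|\le1$ and small $t\ne0$, put $Q_t(\phi,g)=(U(\phi+tg)-U(\phi))/t$. These quotients are $L$-Lipschitz in $g$ for $p$. Integrating over $\zeta_j$ first shows that the derivative of $U$ in the direction $g_j$ is
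$$\frac1{2\delta_j}\,\mathbb E\big[W(\phi+\xi^j+\delta_jg_j)-W(\phi+\xi^j-\delta_jg_j)\big],\qquad\xi^j=\xi-\delta_j\zeta_jg_j.$$
This expression is Lipschitz in $\phi$. Hence $Q_t(\phi,g_j)$ converges uniformly in $\phi$ as $t\to0$.

By Lemma 3.2(i), finitely many $g_j$ approximate the unit ball to any accuracy in $p$. Thus $Q_t$ converges uniformly in $(\phi,g)$. Each $Q_t$ is Lipschitz in $\phi$, uniformly in $g$, so the limit is uniformly continuous in $\phi$, uniformly in $g$. Continuous directional derivatives are linear in the direction. It follows that $U$ has a bounded, uniformly continuous Fréchet derivative on $\{p<5\}$.

*Step 7: decay.* Since $\|\xi\|\le\delta$ and $\operatorname{Lip}\xi\le\delta$, we have $\|S_\tau\xi-\xi\|\le(1+\alpha G_1)\delta\tau$ for $\tau\le1$. Choose $\delta$ and $\lambda_0>0$ so small that
$$L\big(5\lambda_0+c_p(1+\alpha G_1)\delta\big)\le\tfrac12.$$
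If $p(\phi)\le4$ and $\tau$ is small, comparing $e^{\lambda_0\tau}S_\tau\phi+\xi$ with $S_\tau(\phi+\xi)$ and using (17) gives
$$U(e^{\lambda_0\tau}S_\tau\phi)\le e^{-\tau}U(\phi)+\tau/2.$$
Now $U\le2$ implies $p\le4$. So, along the semigroup $e^{\lambda_0\tau}S_\tau$, the functional $U$ is continuous and has a negative upper right derivative wherever $1\le U\le2$.

Let $\Theta$ be smooth and nondecreasing, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Then $B=\Theta\circ U$ does not increase along this semigroup, nor at resets, by (19). It vanishes for $\|\phi\|\le d$ and equals one for $p(\phi)\ge4$. Its derivative is bounded and uniformly continuous on $\mathcal{PC}$. Define
$$V(\phi)=\int_0^\infty2s\,B(\phi/s)\,ds.$$
This functional is positively homogeneous of degree two, satisfies (4), and obeys
$$p(\phi)^2/16\le V(\phi)\le\|\phi\|^2/d^2,\qquad V(S_t\phi)\le e^{-2\lambda_0t}V(\phi).$$
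Hence (2) holds, and (3) holds with $w(s)=\lambda_0s^2/8$.

Finally, let $\varpi$ be a bounded modulus of continuity of $DB$. Differentiation under the integral gives, for $\|\phi\|,\|\phi'\|\le R$,
$$\|DV(\phi)-DV(\phi')\|\le2\int_0^{R/d}\varpi\big(\|\phi-\phi'\|/s\big)\,ds.$$
The right side tends to zero with $\|\phi-\phi'\|$, by dominated convergence. $\Box$

## 4. Application cases

### 4.1. Linear systems with reset to zero

For $\mu=0$, system (5) is the one treated in [5, Prop. 4.1], under the additional assumption $CA_R=C\ne0$. Proposition 3.2 determines how far that test can be improved by changing the functional. Time-invariant smooth certificates reach all robustly exponentially stable systems, and no others. In particular, the matrix inequalities of [5] imply (7), with no dwell time. The next example shows that the noise in (7) cannot be omitted from the criterion.

**Example 4.1:** Consider
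$$\dot z=-z+y,\qquad\dot q=q+y,\qquad\dot y=-4q-3y,\qquad y^+=0\ \text{ when }z=0.$$
The base matrix has the triple eigenvalue $-1$. From an after-reset state $(0,q_0,0)$,
$$q(t)=q_0(1+2t)e^{-t},\qquad y(t)=-4q_0te^{-t},\qquad z(t)=-2q_0t^2e^{-t}.$$
So a $0$-trajectory has at most one effective reset, and (7) holds for $d=0$.

For $d>0$, start at $(0,d,0)$ and reset after the successive intervals $\tau_j=d/(4q_j)$, where $q_j$ is the value of $q$ at the start of the $j$th interval. Then $|y|\le d$, and therefore $|z|\le d$. Since $1+t/2\le(1+2t)e^{-t}\le1+t$ on $[0,1/4]$, we get $d/8\le q_{j+1}-q_j\le d/4$. Thus $\sum\tau_j=\infty$ and $q_j\to\infty$. This $d$-trajectory is unbounded, so no time-invariant smooth certificate exists.

### 4.2. Reset to a delayed average

Take $h=2$, $a\ge0$ and $0\le\epsilon<1/2$, and consider
$$\dot z_1=-z_1+z_2,\quad\dot z_2=-z_1-z_2,\quad\dot y=-y,\qquad y^+=\ell(y_t)\ \text{ when }z_1=0.\tag{20}$$
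Here $\ell(y_t)$ is $a$ times the mean of $y$ over $[t-1-\epsilon,t-1+\epsilon]$. For $\epsilon=0$ it is $a\,y(t-1)$. A certificate is *quadratic* if it is a time-invariant bounded quadratic form on $\mathcal{PC}$.

**Proposition 4.1**: For system (20):

(i) If $a<1$, there is a certificate that is Lipschitz on bounded sets.

(ii) If $\epsilon=0$ and $a>0$, there is no smooth certificate.

(iii) If $\epsilon>0$, a time-invariant smooth certificate exists if and only if $a<1$.

(iv) If $\epsilon>0$, a quadratic certificate exists for $a\le\epsilon/(1+2\epsilon)$, and none exists for $a>\epsilon/\cos\pi\epsilon$.

**Proof**: (i) Choose $\lambda\in(0,1]$ with $ae^{2\lambda}\le1$, and put
$$V(x_t)=|z(t)|^2+\sup_{-2\le\theta\le0}e^{\lambda\theta}\min\{1,2\theta+4\}\,y(t+\theta)^2.$$
This functional decays at rate $\lambda$ along base solutions. The weight is at least $a^2$ on $[-3/2,0]$, which gives (4).

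(ii) This follows from Proposition 3.1.

(iii) For $a<1$, induction over the resets gives $|y(t)|\le e^{-\lambda t}\|\phi\|$ for any reset instants, so (7) holds. For $a\ge1$, take $z=0$, the initial function $y\equiv1$, and resets at all multiples of $\eta$. The infimum of $y$ over the past loses at most a factor $e^{-\eta}$ every half unit of time. Thus $y(t)\ge e^{-\eta(2t+1)}$, and letting $\eta\to0$ contradicts (7). Now apply Proposition 3.2.

(iv) *(Existence)* Put $b=a/\epsilon$. Let $m_1$ be the uniform probability measure on the two points $-1\pm\epsilon$, and $m_2$ the one on the interval between them. With $Z_i^2=\int y(t+\theta)^2dm_i(\theta)$, we have $|\dot\ell|\le bZ_1$ and $|\ell|\le aZ_2$. Almost everywhere along base solutions,
$$\tfrac d{dt}(y-\ell)^2\le-(2-a-b)y^2+(b+ab)Z_1^2+(a+ab)Z_2^2.$$
Set $m=(b+ab)m_1+(a+ab)m_2$ and
$$V=|z|^2+(y-\ell)^2+\int\!\!\int_\theta^0y(t+s)^2\,ds\,dm(\theta).$$
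Then $\dot V\le-2|z|^2-2(1-a-b-ab)y^2$, and $a+b+ab<1$ for $a\le\epsilon/(1+2\epsilon)$. The double integral is at least $aZ_2^2\ge\ell^2$, so $V\ge|z|^2+y^2/2$. A reset removes the second term of $V$ and leaves the others unchanged.

*(Nonexistence)* Let $V$ be a quadratic certificate. By homogeneity it does not increase along any base solution or at any reset. Restrict it to $z=0$, where every history may be reset. By (2) and (4), $c\mapsto V(\psi^{[c]})$ is a quadratic polynomial with a fixed leading coefficient $q>0$ and its minimum at $\ell(\psi)$.

Let $y(t)=\cos\omega t$ and $\tau=2\pi/(N\omega)$. Consider the periodic path that is set to $y(j\tau)$ at each time $j\tau$ and follows the base system in between. Its jump at $t=j\tau$ changes $V$ by
$$2q\tau\,(\dot y(t)+y(t))\,(y(t)-\ell(y_t))+O(\tau^2).$$
These changes have a nonnegative sum over a period. Letting $N\to\infty$ gives
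$$a\,\frac{\sin\omega\epsilon}{\omega\epsilon}\operatorname{Re}\big[(1-i\omega)e^{-i\omega}\big]\le1.$$
Some $\omega$ with $|\omega-\pi/(2\epsilon)|\le\pi$ satisfies $\omega+\arctan\omega\in2\pi\mathbb Z$. For this $\omega$, the real part is $\sqrt{1+\omega^2}$ and $\sin\omega\epsilon\ge\cos\pi\epsilon$. Hence $a\le\epsilon/\cos\pi\epsilon$. $\Box$

Assertion (ii) remains true if (3) and (4) are required only along actual solutions. Remove the axis $z=0$ from $\mathcal M$, so that all crossings are transversal and $\pi$ apart. Apply Lemma 3.1 to the $y$-component with $K=\{-1\}$ and a small constant $\chi\ne0$. Then choose an arbitrarily small $z(0)\ne0$ whose first crossing occurs at time $s$. This solution starts with $V$ arbitrarily small, yet its first reset gives $y^+=a\chi$, contradicting (2).

## 5. Conclusions

The differentiability required in [5] restricts which reset maps can be treated. When the reset set approaches the origin, it excludes linear resets that read a delayed sample, for every base system and every nonzero gain. For the linear class (5), absolute continuity of the reset kernel and robust exponential stability are together necessary and sufficient for a time-invariant smooth certificate. Quadratic certificates can reach an arbitrarily small fraction of the gains that smooth ones certify. An exact criterion for nonlinear base systems, or for triggering outputs that are themselves reset, is not obtained here.
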